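# Fourier-ICA with long windows separates regular stationary sources with distinct spectra, Gaussian or not

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fourier-ICA estimates sources by maximizing the sparseness of short-time Fourier coefficients pooled over time and frequency. Its separation theorem requires Gaussian sources, kurtosis as the objective, linearly independent spectra, and an infinite record. We consider noise-free square mixtures of independent stationary sources which have finite variance, are regular (jointly ergodic and purely nondeterministic), and have pairwise non-proportional spectra in the analysed band. For the robust objective used in practice, we prove that the maxima of the expected objective separate these sources exactly, for every sufficiently long window. As the window grows, the estimate from a record of $N$ samples is strongly consistent, even with a single window. If the spectra are bounded, its error is $O_P(N^{-1/2})$. Within a class of smooth nonlinearities, we characterize those for which the exact result holds. Examples show that neither regularity nor long windows can simply be omitted.

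*Key words:* independent component analysis, Fourier transform, robust contrast, stationary process, consistency

## 1. Introduction

Rhythmic sources in EEG and MEG often have nearly Gaussian amplitudes, which makes them hard to find by independent component analysis (ICA). Hyvärinen, Ramkumar, Parkkonen and Hari (2010) therefore applied complex ICA to short-time Fourier coefficients, treating all times and frequencies as one sample. Ordinary ICA theory does not justify this method, called Fourier-ICA, because pooling makes the sources dependent. Theorem 2 of their paper gives a justification in one case. If the sources are stationary and Gaussian, and their matrix of Fourier energies has full column rank, then the sum of kurtoses of the whitened outputs is maximized at separation.

That case is far from the way the method is used. Real sources are not Gaussian, and the proof relies on the vanishing of their fourth cumulants. The experiments in the same paper favour a robust logarithmic objective over kurtosis. The rank condition is stronger than the pairwise condition which suffices for second-order methods (Belouchrani et al., 1997). Finally, the theorem concerns expectations rather than a finite record.

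One might hope to remove Gaussianity by a central limit theorem for Fourier transforms, such as that of Peligrad and Wu (2010). However, that theorem concerns almost every frequency, whereas the method uses a grid which changes with the window. It describes distributions, whereas the method sees one realization. Moreover, approximate Gaussianity alone would only give approximate separation.

Here, we remove all four restrictions. Our main result is Theorem 4 in the Appendix. It applies to independent regular sources of finite variance with pairwise non-proportional spectra in the band. For the robust objective, it says the following.

- Beyond a finite window length, every maximizer of the expected objective separates the sources **exactly**.
- As the window grows, the sample maximizers converge to separation almost surely, uniformly in the number of windows. So do all solutions found by successive *local* maximization of single components.
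- If the spectra are bounded, the sample maximizers have error $O_P(N^{-1/2})$. No fourth moments or mixing rates are needed.

The proof rests on an almost sure limit theorem for the pooled coefficients, a convexity inequality for the limit, and the fact that independence makes the true sources a critical point at every window length. We also cover slowly modulated sources with identical spectra (Theorem 6). For Gaussian sources, a short argument handles every window length and contains the original theorem (Theorem 2).

## 2. Model

### 2.1. Pooled Fourier coefficients

Let $\mathbf s_\tau=(s_{1,\tau},\dots,s_{n,\tau})^T$, $\tau\in\mathbb Z$, be a real, strictly stationary, zero-mean source vector, with $n\ge2$ fixed. We use $T$ windows of length $w$ whose starting points are $h$ samples apart. Here $h=h(w)$ is any given function with $1\le h\le w$. The record has length $N=(T-1)h+w$. Put

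$$\hat{\mathbf s}_{tf}=\frac1{\sqrt w}\sum_{\tau=1}^{w}\mathbf s_{th+\tau}\,e^{-i\theta_f\tau},\qquad \theta_f=\frac{2\pi f}{w},\quad 0\le t<T. \tag{1}$$

We retain the $F$ frequencies $\theta_f$ lying in a fixed interval $\mathcal I\subset[0,2\pi)$ of positive length, called the band. We assume $F\ge1$, so that $w/F$ is bounded. Brackets $\langle\cdot\rangle$ denote the average over windows and retained frequencies.

The data are $\hat{\mathbf x}_{tf}=\mathbf A\hat{\mathbf s}_{tf}$, where $\mathbf A$ is an invertible real or complex $n\times n$ matrix.

### 2.2. Objective functions and separation

We estimate $r\le n$ components $\mathbf y=\mathbf W\hat{\mathbf x}$ with a complex $r\times n$ matrix $\mathbf W$. The sample objective and the expected objective are

$$\hat J(\mathbf W)=\sum_{j=1}^r\langle G(|y_j|^2)\rangle,\qquad J(\mathbf W)=\sum_{j=1}^rE\langle G(|y_j|^2)\rangle. \tag{2}$$

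They are maximized subject to $\langle\mathbf y\mathbf y^*\rangle=\mathbf I$ and $E\langle\mathbf y\mathbf y^*\rangle=\mathbf I$, respectively. Up to a constant, $G(u)=u^2$ gives the sum of kurtoses. The robust objective of Fourier-ICA has $G(u)=-\log(1+u)$ (Bingham and Hyvärinen, 2000).

We measure the error by the cross-talk

$$\operatorname{err}(\mathbf W)=\max_j\min_k\Big(\sum_{l\ne k}|(\mathbf{WA})_{jl}|^2\Big)^{1/2},$$

and call $\mathbf W$ *separating* if this is zero. We say that $J$ *separates exactly* if, for each $r$, all its maximizers are separating. For $r=n$, the feasible separating matrices differ only in the order and phases of their rows, so they are then precisely the maximizers. When $\mathbf A$ is real, a maximizer can be chosen real, so exact separation also holds over real $\mathbf W$.

A *deflationary solution* is a feasible $\mathbf W$ for the sample problem whose $j$th row, for each $j$, locally maximizes $\langle G(|y_j|^2)\rangle$ subject to $\langle|y_j|^2\rangle=1$ and $\langle y_j\bar y_l\rangle=0$ for $l<j$.

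We call $G$ *admissible* if it is twice continuously differentiable on $[0,\infty)$ and $|G'(u)|+u|G''(u)|$ is bounded. Its value on a circular Gaussian variable of variance $v$ is

$$\psi(v)=\int_0^\infty G(vu)e^{-u}\,du. \tag{3}$$

If $G''>0$, then $\psi''>0$ on $(0,\infty)$. The robust function above is admissible and has $G''>0$.

### 2.3. Regular sources

Write $\mathbf s_\tau=\mathbf s_0\circ S^\tau$, where $S$ is an invertible measure-preserving map. We call the source vector *regular* if $E|\mathbf s_0|^2<\infty$, $S$ is ergodic, and there is an increasing filtration $\mathcal F_\tau=S^{-\tau}\mathcal F_0$ such that

$$\mathbf s_0\text{ is }\mathcal F_\infty\text{-measurable},\qquad E\{\mathbf s_0\mid\mathcal F_{-\infty}\}=0. \tag{4}$$

This is the condition of Peligrad and Wu (2010, Remark 2.1). Given zero mean and finite variance, it holds for every strongly mixing process and every shift-equivariant function of a two-sided i.i.d. sequence. It thus allows linear, nonlinear, discrete-valued and long-memory sources.

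A regular vector has a spectral density matrix $\mathbf V$ (see Section A.3), which we normalize by

$$E\,\mathbf s_\tau\mathbf s_0^T=\frac1{2\pi}\int_0^{2\pi}\mathbf V(\theta)e^{i\tau\theta}d\theta.$$

If different sources are uncorrelated at all lags, then $\mathbf V=\operatorname{diag}(v_1,\dots,v_n)$. Let $\Theta$ be uniform on $\mathcal I$. We say that the spectra are *distinct* if every source has positive power in the band and, after the sources are scaled so that $Ev_k(\Theta)=1$,

$$P\big(v_k(\Theta)\ne v_l(\Theta)\big)>0\qquad\text{for all }k\ne l. \tag{5}$$

We use this scaling whenever (5) is assumed.

## 3. Examples

Two calculations show what can go wrong once Gaussianity is given up.

### 3.1. General set-up

Take $r=n=2$, $\mathcal I=(0,\pi)$ and $w\ge3$. The first source is white with unit variance. The second is independent of it and Gaussian, with $v_2(\theta)=1+\varepsilon\cos\theta$, $0\le\varepsilon<1$. Summing the covariances in (1) gives

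$$E|\hat s_{1,f}|^2=1,\quad E\hat s_{1,f}^2=0,\quad E|\hat s_{2,f}|^2=1+\varepsilon(1-1/w)\cos\theta_f,\quad |E\hat s_{2,f}^2|=\varepsilon/w.$$

Let $\kappa_k$ be the pooled fourth absolute moment of source $k$, normalized to unit power. By Equation (10) in the Appendix, a rotation by $45^\circ$ changes the sum of kurtoses by $-\Delta/2$, where

$$\Delta=\kappa_1+\kappa_2-4.$$

Thus no separating matrix is a maximizer when $\Delta<0$.

A centred complex Gaussian variable satisfies $E|z|^4=2(E|z|^2)^2+|Ez^2|^2$. Hence $\kappa_2\to2+\varepsilon^2$ as $w\to\infty$. For even $w$, we have $\langle\cos\theta_f\rangle=0$ and $\langle\cos^2\theta_f\rangle\le1/2$, so $\kappa_2\le2+\varepsilon^2$.

### 3.2. Example 1: Windows which are too short

#### 3.2.1. Construction

Let the first source consist of independent random signs. Each has fourth cumulant $-2$, so $\kappa_1=2-2/w$.

#### 3.2.2. Results and Discussion

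For even $w$, we get $\Delta\le\varepsilon^2-2/w$. If $\varepsilon>0$, the sources are regular and have distinct spectra, yet kurtosis fails for all even $w$ with $4\le w<2/\varepsilon^2$. The required window length must therefore depend on the sources. If $\varepsilon=0$, the spectra coincide and kurtosis fails for every $w\ge3$.

### 3.3. Example 2: A source which is not regular

#### 3.3.1. Construction

Choose an irrational $\beta$ such that $|\beta-p/w|<w^{-3}$ for infinitely many odd primes $w$ and integers $p$ not divisible by $w$. Such numbers exist by Baire's theorem. We consider only these $w$.

Let $U,U'$ be independent and uniform on $[0,1)$, take $\varepsilon=1/3$, and put

$$s_{1,\tau}=\sqrt2\cos 2\pi\big(\beta\tau(\tau-1)/2+U\tau+U'\big).$$

This chirp is bounded and white. It is generated by the ergodic torus map $(U,U')\mapsto(U+\beta,U'+U)$ (Furstenberg, 1961). Since the second source is mixing, the source vector is stationary and ergodic.

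#### 3.3.2. Results and Discussion

Put $R(\lambda)=w^{-1/2}\sum_{\tau=1}^we^{\pi i\beta\tau(\tau-1)+i\lambda\tau}$ and write $|R(\lambda)|^2=\sum_{|j|<w}\rho_je^{ij\lambda}$. Then $\rho_0=1$. The other coefficients are geometric sums, so

$$|\rho_j|\le\frac1{w|\sin\pi\beta j|}=\frac{1+O(1/w)}{w|\sin(\pi pj/w)|}. \tag{6}$$

The identity $\sum_{j=1}^{w-1}\sin^{-2}(\pi j/w)=(w^2-1)/3$ gives $\sum_j|\rho_j|^2\le5/3+o(1)$. Now

$$\sqrt2\,\hat s_{1,f}=e^{2\pi iU'}R(2\pi U-\theta_f)+e^{-2\pi iU'}\,\overline{R(2\pi U+\theta_f)}.$$

Averaging over $U'$ and then over $U$ yields

$$E|\hat s_{1,f}|^4=\tfrac12\sum_j|\rho_j|^2+\sum_j|\rho_j|^2\cos(2j\theta_f).$$

For $0<|j|<w$, we have $\langle\cos2j\theta_f\rangle=-1/(w-1)$. Hence $\kappa_1\le11/6+o(1)$ and $\Delta\le-1/18+o(1)$. Kurtosis fails for infinitely many window lengths.

The failure extends to a robust objective. By (6), $\sum_j|\rho_j|^{3/2}$ is bounded. The Hausdorff–Young inequality then bounds $\int|R|^6$, so all feasible outputs have uniformly bounded sixth moments. For $K>0$,

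$$\big|\,2Ku-2K^2\log(1+u/K)-u^2\,\big|\le \frac{2u^3}{3K},$$

and the term linear in $u$ is fixed by the constraint. For a sufficiently large fixed $K$, the function $G(u)=-\log(1+u/K)$ therefore also fails for infinitely many $w$. Thus regularity cannot be replaced by ergodicity and smooth spectra.

## 4. General discussion

We have shown that, for regular sources with distinct spectra and long windows, the validity of Fourier-ICA does not depend on the distribution of the sources. In the limit, only their spectra enter the robust objective.

Separation by distinct spectra or variance profiles is well established for methods which keep track of lags or time segments (Belouchrani et al., 1997; Pham and Cardoso, 2001). The pooled objective discards these labels. The closest work on such objectives concerns dependent sources. Hyvärinen and Hurri (2004) and Kawanabe and Müller (2005) studied variance dependencies, and Castella and Comon (2007) studied cumulant criteria in particular dependence models. These papers assume a form of dependence, whereas here it has to be derived and holds only in the limit. We know of no earlier separation or consistency theorem for Fourier-ICA covering general non-Gaussian stationary sources.

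Several ideas in the proofs are borrowed. Convexity in the squared coefficients of Gaussian mixtures is used by Eskenazis et al. (2018) and Eskenazis and Gavalakis (2023); see Palmer et al. (2010) for a related idea in ICA. Our Theorem 2 is an elementary application of it. The analysis of deflation is modelled on Delfosse and Loubaton (1995). Theorem 3 uses martingale approximation, which goes back to Gordin (1969), and the product device of Salem and Zygmund (1954) and McLeish (1974).

The limit law in Theorem 3 is, in the scalar full-band case, the one found by Peligrad and Wu (2010) for convergence in distribution at a uniformly random frequency. Empirical laws on the Fourier grid were studied for independent variables by Freedman and Lane (1980), with almost sure convergence under third moments in Bercu and Bryc (2007), and for linear processes by Chen and Hannan (1980). Shao and Wu (2007) obtained convergence in probability for nonlinear processes under a summability condition. We needed almost sure convergence under regularity alone, uniformly in the number of windows. A failure of Fourier Gaussianity related to Example 2 appears in Björklund (2026).

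Our analysis assumes rectangular windows and no sensor noise, and it gives no explicit window threshold for the robust objective. Pure sinusoids are not regular, although Theorem 1 applies to them. We analyse maximizers, not the FastICA iteration. We also make no claim about local maxima of the simultaneous objective; see Jin (2026) for the fourth-power objective on the orthogonal group.

## A. Mathematical analysis

We first put both objectives in a common form. For a law $\nu$ on $\mathbb C^n$ and a row vector $\mathbf q$, put

$$\varphi_\nu(\mathbf q)=\int G(|\mathbf{qz}|^2)\,d\nu(\mathbf z).$$

Let $\mathbf e_k$ denote the coordinate vectors. For a unit vector $\mathbf q$, write $b_k=|q_k|^2$ and define the *deficit*

$$\Gamma_\nu(\mathbf q)=\sum_kb_k\varphi_\nu(\mathbf e_k)-\varphi_\nu(\mathbf q). \tag{7}$$

For $\hat J$, let $\mathbf C=\langle\hat{\mathbf s}\hat{\mathbf s}^*\rangle$, and let $\nu$ be the pooled empirical law of $\mathbf z=\mathbf C^{-1/2}\hat{\mathbf s}$. For $J$, use $\mathbf C=E\langle\hat{\mathbf s}\hat{\mathbf s}^*\rangle$ and the expected pooled law. In both cases, the constraint says that $\mathbf Q=\mathbf{WAC}^{1/2}$ has orthonormal rows $\mathbf q_j$, and the objective equals $\sum_j\varphi_\nu(\mathbf q_j)$.

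The column sums $\sum_j|q_{jk}|^2$ lie in $[0,1]$ and add up to $r$. So $\sum_{j,k}|q_{jk}|^2\varphi_\nu(\mathbf e_k)$ is at most the sum of the $r$ largest values $\varphi_\nu(\mathbf e_k)$. The objective attains that sum at suitable coordinate rows. Hence every maximizer satisfies

$$\sum_{j=1}^r\Gamma_\nu(\mathbf q_j)\le0. \tag{8}$$

For independent sources, the expected matrix $\mathbf C$ is diagonal. In that case, $J$ separates exactly if $\Gamma_\nu(\mathbf q)>0$ whenever $\mathbf q$ has at least two non-zero entries.

Below, $C$ and $c$ denote positive constants which do not depend on $w$ or $T$.

### A.1. Kurtosis: a criterion for a fixed window length

For the normalized sources $z_k$, put $m_{f,k}=E|z_{k,f}|^2$, $p_{f,k}=Ez_{k,f}^2$ and $\kappa_k=E\langle|z_k|^4\rangle$. Define

$$\Delta_{kl}=\kappa_k+\kappa_l-4\langle m_{f,k}m_{f,l}\rangle-2\,|\langle p_{f,k}\bar p_{f,l}\rangle|. \tag{9}$$

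**Theorem 1.** *Let the sources be independent, with finite fourth moments and $E\langle|\hat s_k|^2\rangle>0$, and let $G(u)=u^2$. Then $J$ separates exactly if and only if $\Delta_{kl}>0$ for all $k\ne l$.*

PROOF. At a fixed frequency, the $z_k$ are independent and centred. Expanding $E|\mathbf{qz}|^4$ there, averaging over $f$, and using $b_k-b_k^2=\sum_{l\ne k}b_kb_l$, we get

$$\Gamma_\nu(\mathbf q)=\sum_{k<l}\Big[b_kb_l\big(\kappa_k+\kappa_l-4\langle m_{f,k}m_{f,l}\rangle\big)-2\operatorname{Re}\big(q_k^2\bar q_l^{\,2}\langle p_{f,k}\bar p_{f,l}\rangle\big)\Big]. \tag{10}$$

This is at least $\sum_{k<l}b_kb_l\Delta_{kl}$, which proves sufficiency.

Conversely, choose $|\omega|=1$ with $\bar\omega^2\langle p_{f,k}\bar p_{f,l}\rangle\ge0$. Replace rows $k$ and $l$ of $\mathbf Q=\mathbf I$ by $(\mathbf e_k\pm\omega\mathbf e_l)/\sqrt2$. By (10), the objective changes by $-\Delta_{kl}/2$. If $\Delta_{kl}\le0$, this non-separating matrix is at least as good as every separating one. ∎

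### A.2. Gaussian signals: separation for every window length

**Theorem 2.** *Assume the following:*

1. *The sources are independent stationary Gaussian processes.*
2. *The columns of the matrix $(E|\hat s_{k,f}|^2)_{f,k}$ are non-zero and pairwise non-proportional.*
3. *$G$ is continuous and strictly convex, and $|G(u)|\le C(1+u^2)$.*

*Then $J$ separates exactly.*

PROOF. Fix $f$ and a unit vector $\mathbf q$, and identify $\mathbb C$ with $\mathbb R^2$. For $q_k\ne0$, let $\mathbf R_k$ be the covariance matrix of $(q_k/|q_k|)z_{k,f}$. Then $\mathbf{qz}$ is Gaussian with covariance $\sum_kb_k\mathbf R_k$.

The squared length of a centred Gaussian vector with covariance $\mathbf R$ has the law of $\mathbf g^T\mathbf R\mathbf g$, where $\mathbf g$ is standard Gaussian. Therefore

$$EG(|\mathbf{qz}|^2)=EG\Big(\sum_kb_k\,\mathbf g^T\mathbf R_k\mathbf g\Big)\le\sum_kb_kEG(|z_{k,f}|^2).$$

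Equality requires all these $\mathbf R_k$ to coincide, and hence also their traces $m_{f,k}$. If $\mathbf q$ has two non-zero entries, Assumption 2 excludes this for some $f$. Thus $\Gamma_\nu(\mathbf q)>0$. ∎

Full column rank implies Assumption 2, so the case $G(u)=u^2$ contains Theorem 2 of Hyvärinen et al. (2010).

### A.3. Regular signals: limit of the pooled distribution

Let $\mathcal W_2$ be the quadratic Wasserstein distance, that is, the smallest $L^2$ distance between random vectors with two given laws. We use two standard facts (Villani, 2009, Theorems 4.8 and 6.9). First, $\mathcal W_2^2$ is jointly convex under mixtures. Second, convergence in $\mathcal W_2$ is equivalent to weak convergence together with convergence of $\int|\mathbf z|^2$, or together with uniform integrability of $|\mathbf z|^2$.

Let $\mu_t$ be the empirical law of the $F$ vectors $\hat{\mathbf s}_{tf}$ in window $t$. Let $\mu$ be the law of $\boldsymbol\zeta=\mathbf V(\Theta)^{1/2}\boldsymbol\xi$, where $\boldsymbol\xi$ is a standard circular Gaussian vector independent of $\Theta$.

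**Theorem 3.** *If the source vector is regular, then, as $w\to\infty$,*

$$\sup_{T\ge1}\frac1T\sum_{t<T}\mathcal W_2^2(\mu_t,\mu)\to0\ \text{ almost surely},\qquad E\,\mathcal W_2^2(\mu_0,\mu)\to0.$$

PROOF. For a sequence of non-negative random variables $R_w$, let $[R_w]$ be the larger of the two numbers

$$\operatorname*{ess\,sup}\ \limsup_{w\to\infty}\ \sup_{T\ge1}\frac1T\sum_{t<T}R_w\circ S^{th},\qquad \limsup_{w\to\infty}ER_w.$$

This functional is monotone, subadditive and positively homogeneous. We must show that $[\mathcal W_2^2(\mu_0,\mu)]=0$. Write $\mathcal A_wu=w^{-1}\sum_{\tau=1}^wu\circ S^\tau$.

**Lemma 1.**

*(i) If $u\ge0$ is integrable, then $[\mathcal A_wu]\le3Eu$.*

*(ii) If $u$ is bounded and $Eu=0$, then $[\,|\mathcal A_wu|\,]=0$.*

*(iii) If $R_w\le C$ and $\sum_wP(R_w>\epsilon)<\infty$ for every $\epsilon>0$, then $[R_w]=0$.*

*Proof of Lemma:* The number of windows containing a given sample is at most

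$$\min(T,\lceil w/h\rceil)\le3Tw/N, \tag{11}$$

because the left-hand side times $N$ is at most $\lceil w/h\rceil(T-1)h+Tw\le3Tw$. So the average of $\mathcal A_wu$ over $T$ windows is at most $3\mathcal A_Nu$. Since $N\ge w$, the ergodic theorem gives (i).

For (ii), note that $|\mathcal A_wu|\le\mathcal A_w|\mathcal A_Lu|+2L\|u\|_\infty/w$ for each $L$. By (i), $[\,|\mathcal A_wu|\,]\le3E|\mathcal A_Lu|$, which tends to zero as $L\to\infty$.

For (iii), apply the maximal ergodic inequality for $S^h$ to the indicator of $\{R_w>\epsilon\}$. The probability that some average of this indicator over $T$ windows exceeds $\epsilon$ is at most $P(R_w>\epsilon)/\epsilon$. The Borel–Cantelli lemma then gives $[R_w]\le(1+C)\epsilon$. ∎

We now prove the Theorem in four steps.

*Step 1: Reduction to bounded martingale differences.* Put $\mathcal P_j=E\{\cdot\mid\mathcal F_j\}-E\{\cdot\mid\mathcal F_{j-1}\}$. By (4),

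$$\mathbf s_0=\sum_{j\in\mathbb Z}(\mathcal P_0\mathbf s_j)\circ S^{-j}\quad\text{in }L^2.$$

Keep finitely many terms, truncate each $\mathcal P_0\mathbf s_j$, and subtract its conditional mean given $\mathcal F_{-1}$. Stacking the results gives a bounded, real, stationary martingale difference vector $\mathbf d_\tau$ and a finite filter

$$\mathbf s'_\tau=\sum_j\mathbf B_j\mathbf d_{\tau-j}$$

for which $\epsilon=E|\mathbf s_0-\mathbf s_0'|^2$ is as small as we wish. The spectral density of $\mathbf s'$ is $\mathbf V'=\mathbf B\boldsymbol\Sigma\mathbf B^*$, where $\mathbf B(\theta)=\sum_j\mathbf B_je^{-ij\theta}$ and $\boldsymbol\Sigma=E\mathbf d_0\mathbf d_0^T$.

The total variation of a cross-spectral measure is at most the product of the two $L^2$ norms. So the spectral measure of $\mathbf s'$ tends to that of $\mathbf s$ in total variation as $\epsilon\to0$. It follows that $\mathbf V$ exists and that $\mathbf V'\to\mathbf V$ in $L^1$.

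Let $\mu'$ and $\mu_0'$ be the laws corresponding to $\mathbf s'$. The operator norm inequality $\|\mathbf V^{1/2}-\mathbf V'^{1/2}\|^2\le\|\mathbf V-\mathbf V'\|$ shows that $\mathcal W_2(\mu,\mu')\to0$ as $\epsilon\to0$. By Parseval's identity,

$$\mathcal W_2^2(\mu_0,\mu_0')\le\frac wF\,\mathcal A_w|\mathbf s_0-\mathbf s_0'|^2,$$

so $[\mathcal W_2^2(\mu_0,\mu_0')]\le C\epsilon$ by Lemma 1(i).

Now fix the filter; constants may depend on it. Only boundedly many terms are affected by the ends of the window, so $\hat{\mathbf s}'_{0f}=\mathbf B(\theta_f)\hat{\mathbf d}_{0f}+O(w^{-1/2})$ uniformly. Let $\lambda_w$ be the empirical law of $\mathbf B(\theta_f)\hat{\mathbf d}_{0f}$ over the band. It remains to prove $[\mathcal W_2^2(\lambda_w,\mu')]=0$.

*Step 2: The characteristic function is close to a martingale.* Write $\chi_\nu(\mathbf a)=\int e^{i\operatorname{Re}(\mathbf a^*\mathbf z)}d\nu$. Fix $\mathbf a$ and put

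$$\mathbf c_f=\mathbf a^*\mathbf B(\theta_f),\qquad x_{f\tau}=w^{-1/2}\operatorname{Re}(\mathbf c_f\mathbf d_\tau e^{-i\theta_f\tau}),\qquad \Pi_{f\tau}=\prod_{j=1}^{\tau}(1+ix_{fj}).$$

Since $|x_{f\tau}|\le Cw^{-1/2}$, the products are uniformly bounded for $\tau\le w$. Expanding the logarithm gives

$$\exp\Big(i\sum_\tau x_{f\tau}\Big)=\Pi_{fw}\exp\Big(-\tfrac12\sum_\tau x_{f\tau}^2\Big)+O(w^{-1/2}).$$

Let $\mathbf K_f=w^{-1}\sum_\tau\mathbf d_\tau\mathbf d_\tau^Te^{-2i\theta_f\tau}$. Then

$$\sum_\tau x_{f\tau}^2=\tfrac12\mathbf c_f\mathbf K_0\mathbf c_f^*+\tfrac12\operatorname{Re}(\mathbf c_f\mathbf K_f\mathbf c_f^T).$$

The map $f\mapsto2f \bmod w$ is at most two-to-one, so Parseval's identity gives $\sum_f\|\mathbf K_f\|^2\le C$. Thus $F^{-1}\sum_f\|\mathbf K_f\|\le Cw^{-1/2}$.

Put $g_f=\exp(-\mathbf c_f\boldsymbol\Sigma\mathbf c_f^*/4)$ and $M_\tau=F^{-1}\sum_fg_f\Pi_{f\tau}$. We obtain

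$$|\chi_{\lambda_w}(\mathbf a)-M_w|\le C\|\mathbf K_0-\boldsymbol\Sigma\|+Cw^{-1/2}. \tag{12}$$

The sequence $M_0,\dots,M_w$ is a bounded martingale. Its initial value is a Riemann sum tending to $\chi_{\mu'}(\mathbf a)$ as $w\to\infty$.

*Step 3: Concentration of the martingale.* Its increments are $iw^{-1/2}\mathbf r_\tau\mathbf d_\tau$, with the predictable row vector

$$\mathbf r_\tau=\frac1F\sum_fg_f\Pi_{f,\tau-1}\operatorname{Re}(\mathbf c_fe^{-i\theta_f\tau}).$$

Cut the window into blocks of length $L=\lceil w^{1/3}\rceil$, the last possibly shorter. Within a block, freeze each $\Pi_{f,\tau-1}$ at its first value. This changes $\mathbf r_\tau$ by at most $CLw^{-1/2}$.

For any uniformly bounded numbers $\gamma_f$,

$$\sum_{\tau=1}^w\Big|\frac1F\sum_f\gamma_fe^{\pm i\theta_f\tau}\Big|^2=\frac w{F^2}\sum_f|\gamma_f|^2\le C.$$

So the squared norms of the frozen vectors sum to at most $C$ in each block. Consequently, for every realization,

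$$\sum_{\tau=1}^w|\mathbf r_\tau|^2\le C(w/L+L^2)\le Cw^{2/3}.$$

The increments of $M$ thus have predictable bounds $\beta_\tau$ with $\sum_\tau\beta_\tau^2\le Cw^{-1/3}$. By Hoeffding's lemma, $\exp\big(x\operatorname{Re}(M_\tau-M_0)-\frac{x^2}2\sum_{j\le\tau}\beta_j^2\big)$ is a supermartingale for each real $x$. The same holds for the imaginary part. Markov's inequality gives, for every $\epsilon'>0$,

$$P(|M_w-M_0|>\epsilon')\le4\exp(-c\,\epsilon'^2w^{1/3}).$$

Together with (12) and Lemma 1(ii) and (iii), this proves

$$[\,|\chi_{\lambda_w}(\mathbf a)-\chi_{\mu'}(\mathbf a)|\,]=0. \tag{13}$$

*Step 4: Second moments.* Let $\lambda_w^\circ$ be the empirical law of $\hat{\mathbf d}_{0f}$ over all $w$ frequencies. Let $\mu^\circ$ be the circular Gaussian law with covariance $\boldsymbol\Sigma$. Steps 2 and 3, applied to the identity filter and the full band, give (13) for this pair too.

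Choose dense sequences $\mathbf a_j$ and $\mathbf a_j^\circ$ in the two spaces, and put

$$D_w=\|\mathbf K_0-\boldsymbol\Sigma\|+\sum_{j\ge1}2^{-j}\Big(|(\chi_{\lambda_w}-\chi_{\mu'})(\mathbf a_j)|+|(\chi_{\lambda_w^\circ}-\chi_{\mu^\circ})(\mathbf a_j^\circ)|\Big).$$

Then $[D_w]=0$.

Consider any sequence of window lengths and realizations along which $D_w\to0$. By Parseval's identity, all these empirical laws have uniformly bounded second moments. Their characteristic functions are therefore uniformly Lipschitz, so $\lambda_w\to\mu'$ and $\lambda_w^\circ\to\mu^\circ$ weakly.

The second moment of $\lambda_w^\circ$ equals $\operatorname{tr}\mathbf K_0$, which tends to $\operatorname{tr}\boldsymbol\Sigma$. Hence $|\mathbf z|^2$ is uniformly integrable under $\lambda_w^\circ$. Since $\mathbf B$ and $w/F$ are bounded, the same is true under $\lambda_w$. Thus $\mathcal W_2(\lambda_w,\mu')\to0$ along the sequence.

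This distance is also uniformly bounded. So for every $\epsilon'>0$ there is a constant $C_{\epsilon'}$ with $\mathcal W_2^2(\lambda_w,\mu')\le\epsilon'+C_{\epsilon'}D_w$. It follows that $[\mathcal W_2^2(\lambda_w,\mu')]=0$. ∎

### A.4. Regular signals: proof of separation

The following is our main result.

**Theorem 4.** *Assume the following:*

1. *The source vector is regular, and different sources are uncorrelated at all lags.*
2. *The spectra are distinct in the sense of (5).*
3. *$G$ is admissible, and $\psi$ in (3) is strictly convex. (This includes $G(u)=-\log(1+u)$.)*

*Then:*

**(a)** *If the sources are independent, there is a $w_0$ such that $J$ separates exactly for every $w\ge w_0$. This also holds with $G(u)=u^2$ in place of Assumption 3, if in addition the sources have finite fourth moments and $v_k\in L^2[0,2\pi]$.*

**(b)** *Almost surely, $\operatorname{err}(\hat{\mathbf W})\to0$ as $w\to\infty$, uniformly over $T\ge1$ and over all maximizers $\hat{\mathbf W}$ of $\hat J$.*

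**(c)** *If the sources are independent and the $v_k$ are bounded on $[0,2\pi]$, these maximizers satisfy $\operatorname{err}(\hat{\mathbf W})=O_P(N^{-1/2})$ as $w\to\infty$, for any choice of $T=T(w)\ge1$.*

**(d)** *If $G''>0$, statement (b) also holds for all deflationary solutions.*

PROOF. We use the following consequence of convergence in $\mathcal W_2$. Let $H(\mathbf q,\mathbf z)$ be continuous, with $|H|\le C(1+|\mathbf z|^2)$ for $|\mathbf q|\le2$. If $\nu\to\mu$, then $\int H\,d\nu\to\int H\,d\mu$ uniformly on this ball. Indeed, under optimal couplings, the supremum over $\mathbf q$ of the difference of the integrands tends to zero in probability and is uniformly integrable.

By admissibility, this applies to $G(|\mathbf{qz}|^2)$ and to its first two real derivatives in $\mathbf q$. Thus

$$\mathcal W_2(\nu,\mu)\to0\quad\Longrightarrow\quad\varphi_\nu\to\varphi_\mu\ \text{ in }C^2(\{|\mathbf q|\le2\}). \tag{14}$$

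For a unit vector $\mathbf q$ and a law $\nu$, put

$$\delta(\mathbf q)=\big(1-\max_kb_k\big)^{1/2},\qquad \eta(\nu)=\max_{k\ne l}\Big|\int G'(|z_k|^2)\,\bar z_kz_l\,d\nu\Big|.$$

Given $\Theta$, the coordinates of $\boldsymbol\zeta$ are independent and centred, so $\eta(\mu)=0$. The next lemma shows that, near $\mu$, the error is controlled by $\eta$ alone, however slowly the laws converge.

**Lemma 2.** *There are $c,C>0$ such that, for all $\nu$ in some $\mathcal W_2$-neighbourhood of $\mu$ and all unit vectors $\mathbf q$,*

$$\Gamma_\nu(\mathbf q)\ge c\,\delta(\mathbf q)^2-C\eta(\nu)\,\delta(\mathbf q). \tag{15}$$

*Proof of Lemma:* Given $\Theta$, the variable $\mathbf q\boldsymbol\zeta$ is circular Gaussian. Hence

$$\varphi_\mu(\mathbf q)=E\,\psi\Big(\sum_kb_kv_k(\Theta)\Big). \tag{16}$$

So $\Gamma_\mu$ is a continuous concave function of $\mathbf b$ on the simplex. It vanishes at the vertices, and it is positive elsewhere by strict convexity and (5). Let $2c>0$ be its minimum on $\{\max_kb_k\le1/2\}$.

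If $b_k>1/2$, write $\mathbf b=(1-x)\mathbf e_k+x\mathbf b'$ with $b_k'=1/2$ and $x=2(1-b_k)$. Concavity gives $\Gamma_\mu\ge2cx$ at this point. Thus $\Gamma_\mu\ge2c\delta^2$ everywhere.

Let $D=\varphi_\nu-\varphi_\mu$, and let $\epsilon$ be its $C^2$ norm. Choose $k$ maximizing $b_k$. Multiplying $\mathbf q$ by a phase changes nothing, so assume $q_k>0$. Then $1-q_k\le\delta^2$ and $|\mathbf q-\mathbf e_k|^2\le2\delta^2$.

For $l\ne k$, the derivative of $\varphi_\nu$ at $\mathbf e_k$ in the direction $q_l\mathbf e_l$ is

$$2\operatorname{Re}\Big(q_l\int G'(|z_k|^2)\bar z_kz_l\,d\nu\Big).$$

Its modulus is at most $2\eta(\nu)\delta$, and it vanishes when $\nu=\mu$. Taylor's formula therefore gives

$$|D(\mathbf q)-D(\mathbf e_k)|\le C\eta(\nu)\delta+C\epsilon\delta^2.$$

Also, $|D(\mathbf e_k)-\sum_lb_lD(\mathbf e_l)|\le2\epsilon\delta^2$. Hence $|\Gamma_\nu-\Gamma_\mu|\le C\eta(\nu)\delta+C\epsilon\delta^2$. By (14), $C\epsilon\le c$ in a neighbourhood of $\mu$, which proves (15). ∎

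We return to the Theorem. By Theorem 3 and the convexity of $\mathcal W_2^2$, the expected pooled law of $\hat{\mathbf s}$ tends to $\mu$. So does the empirical pooled law, almost surely and uniformly in $T$. In both cases $\mathbf C\to E\mathbf V(\Theta)=\mathbf I$. Thus $\mathbf C$ is eventually invertible, and the whitened law $\nu$ also tends to $\mu$.

For large $w$, (8) and (15) now show that every maximizer satisfies

$$\max_j\delta(\mathbf q_j)\le C\eta(\nu). \tag{17}$$

*Part (a).* The expected matrix $\mathbf C$ is diagonal. At each fixed frequency, $z_l$ is therefore centred and independent of $z_k$. So $\eta(\nu)=0$ for every $w$, and (17) gives exact separation.

For kurtosis, we check the criterion of Theorem 1. Weak convergence gives

$$\liminf_{w\to\infty}\kappa_k\ge E|\zeta_k|^4=2Ev_k(\Theta)^2.$$

The normalizing factors tend to one, so we may compute $m_{f,k}$ and $p_{f,k}$ without them. Let $\gamma_j$ be the autocovariances of source $k$, let $\mathbf R$ be its $w\times w$ covariance matrix, and let $\mathbf U$ be the unitary Fourier matrix. Then $m_{f,k}$ and $p_{f,k}$ are diagonal entries of $\mathbf{URU}^*$ and $\mathbf{URU}^T$. They are linear in $(\gamma_j)$, and each has mean square over the band at most

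$$F^{-1}\|\mathbf R\|_{\mathrm{Frob}}^2\le C\sum_j\gamma_j^2.$$

If only finitely many $\gamma_j$ are non-zero, direct summation gives $m_{f,k}=v_k(\theta_f)+O(1/w)$. It also gives $p_{f,k}=O(1/w)$, except at $\theta_f\in\{0,\pi\}$, where $p_{f,k}=O(1)$.

In general $(\gamma_j)\in\ell^2$, because $v_k\in L^2$. Truncating this sequence and applying the preceding bound to the remainder yields

$$\langle m_{f,k}m_{f,l}\rangle\to Ev_k(\Theta)v_l(\Theta),\qquad\langle|p_{f,k}|^2\rangle\to0.$$

Hence $\liminf\Delta_{kl}\ge2E\big(v_k(\Theta)-v_l(\Theta)\big)^2>0$.

*Part (b).* The integrands defining $\eta$ are continuous and have quadratic growth, so $\eta(\nu)\to\eta(\mu)=0$. The claim follows from (17) and $\hat{\mathbf W}\mathbf A=\mathbf{QC}^{-1/2}$.

*Part (c).* Let the array $u_{tf}$ be any function of source $k$, and let $l\ne k$. Given source $k$, the average $\langle\bar u\hat s_l\rangle$ is a linear form in the $N$ samples of source $l$. Their covariance matrix has norm at most $\|v_l\|_\infty$. By Parseval's identity and (11), the map from these samples to the retained coefficients has squared norm at most $3Tw/N$. Therefore

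$$E\big\{|\langle\bar u\hat s_l\rangle|^2\,\big|\,s_k\big\}\le\frac{3w}{F}\,\frac{\|v_l\|_\infty\langle|u|^2\rangle}{N}. \tag{18}$$

Put $\ell_k=\langle|\hat s_k|^2\rangle^{-1/2}$, or zero if this is undefined, and let $\mathbf L=\operatorname{diag}(\ell_k)$. Each $\ell_k$ depends on source $k$ only and tends to one. Apply (18) to

$$u=\ell_k\hat s_k\qquad\text{and}\qquad u=G'(|\ell_k\hat s_k|^2)\,\ell_k\hat s_k.$$

Both satisfy $\langle|u|^2\rangle\le C$.

The first choice shows that the off-diagonal entries of $\mathbf C$ are $O_P(N^{-1/2})$. The inverse square root is smooth near $\mathbf I$, so

$$\mathbf C^{-1/2}=\mathbf L+O_P(N^{-1/2}).$$

The second choice shows that $\eta$ is $O_P(N^{-1/2})$ for the empirical law of $\mathbf L\hat{\mathbf s}$.

The map $y\mapsto G'(|y|^2)\bar y$ is Lipschitz and vanishes at zero. Replacing $\mathbf L$ by $\mathbf C^{-1/2}$ thus changes $\eta$ by $O_P\big(\|\mathbf C^{-1/2}-\mathbf L\|\langle|\hat{\mathbf s}|^2\rangle\big)$. Hence $\eta(\nu)=O_P(N^{-1/2})$. The claim follows from (17) and $\hat{\mathbf W}\mathbf A=\mathbf{QL}+O_P(N^{-1/2})$.

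*Part (d).* Fix a realization for which $\nu\to\mu$ uniformly in $T$. Take any sequence of deflationary solutions with $w\to\infty$, and complete each $\mathbf Q$ to a unitary matrix. Pass to a subsequence converging to some $\mathbf Q^\infty$. It suffices to show that each of the first $r$ rows $\mathbf q_j^\infty$ has only one non-zero entry.

We argue by induction on $j$. By the induction hypothesis, rows $j,\dots,n$ of $\mathbf Q^\infty$ span a coordinate subspace. On its unit sphere, $\mathbf q_j^\infty$ is a local maximizer of

$$\mathbf q\mapsto\varphi_\nu\big(\mathbf q(\mathbf Q^\infty)^*\mathbf Q\big).$$

By (14), these functions tend to $\varphi_\mu$ in $C^2$. So $\varphi_\mu$ has non-positive second derivative at $\mathbf q_j^\infty$ along every smooth curve in that sphere.

Suppose $\mathbf q_j^\infty$ has $b_k,b_l>0$ with $k\ne l$. Keep its phases, and change $(b_k,b_l)$ to $(b_k+x,b_l-x)$. By (16), the second derivative at $x=0$ is

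$$E\Big\{\psi''\Big(\sum_mb_mv_m(\Theta)\Big)\big(v_k(\Theta)-v_l(\Theta)\big)^2;\ v_k(\Theta)\ne v_l(\Theta)\Big\}.$$

Differentiation under the expectation is allowed because $v\psi''(v)$ is bounded, so that for small $x$ the integrand is at most $C|v_k-v_l|$. The expectation is positive by (5), a contradiction. ∎

### A.5. Necessity of the convexity condition

Among admissible functions, Assumption 3 cannot be weakened.

**Theorem 5.** *Let $G$ be admissible, and suppose that $\psi$ is not strictly convex. Then there are two independent regular Gaussian sources with bounded, distinct spectra for which $J$ fails to separate exactly for all large $w$.*

PROOF. The function $\psi(v)=v^{-1}\int_0^\infty G(u)e^{-u/v}du$ is analytic on $(0,\infty)$. If it is convex but not strictly convex, it is affine on an interval, and hence everywhere. Then $G$ is affine by uniqueness of the Laplace transform, and $J$ is constant on the constraint set.

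Otherwise, there are $a,b>0$ with $\psi(a)+\psi(b)<2\psi((a+b)/2)$. Choose two disjoint frequency sets which are symmetric under $\theta\mapsto2\pi-\theta$ and have the same small positive probability under $\Theta$. Let $(v_1,v_2)$ equal $(a,b)$ on the first and $(b,a)$ on the second. Elsewhere, let both equal the positive constant which gives $Ev_k(\Theta)=1$.

Independent Gaussian sources with these spectra are two-sided moving averages of i.i.d. variables, so they are regular. By (16), $\Gamma_\mu<0$ at $\mathbf b=(1/2,1/2)$. Neither (14) nor the convergence $\nu\to\mu$ used convexity of $\psi$. So, for $r=2$ and all large $w$, the rotation by $45^\circ$ is strictly better than separation. ∎

### A.6. Amplitude-modulated signals

Finally, let the sources entering the mixture be $a_{k,\tau}s_{k,\tau}$. The envelopes $\mathbf a_\tau\in[0,C]^n$ may depend on $w$, on each other, and on the carriers $\mathbf s$. Fix a sequence $T=T(w)$.

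**Theorem 6.** *Assume the following:*

1. *The carriers and $G$ satisfy Assumptions 1 and 3 of Theorem 4, and $Ev_k(\Theta)=1$.*
2. *The envelopes are slow: almost surely, $(Tw)^{-1}\sum_{t<T}\sum_{\tau=1}^w|\mathbf a_{th+\tau}-\mathbf a_{th+1}|^2\to0$ as $w\to\infty$.*
3. *Almost surely, the empirical law of $(\mathbf a_{th+1})_{t<T}$ converges weakly to a fixed law, that of a vector $\boldsymbol\alpha$ with $E\alpha_k^2=1$.*
4. *For each $k\ne l$, either $P(v_k(\Theta)\ne v_l(\Theta))>0$ or $P(\alpha_k\ne\alpha_l)>0$.*

*Then the error of all maximizers of $\hat J$ tends to zero almost surely as $w\to\infty$. If $G''>0$, the same holds for all deflationary solutions.*

PROOF. In each window, replace the envelope by its first value. By Parseval's identity, for any $K>0$, the squared $\mathcal W_2$ distance between the old and new pooled laws is at most

$$\frac C{Tw}\sum_{t,\tau}\Big(K|\mathbf a_{th+\tau}-\mathbf a_{th+1}|^2+|\mathbf s_{th+\tau}|^2\,1\{|\mathbf s_{th+\tau}|^2>K\}\Big).$$

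Let $w\to\infty$ and then $K\to\infty$. By Assumption 2 and Lemma 1(i), the distance tends to zero almost surely.

The new law in window $t$ is the image of $\mu_t$ under $\operatorname{diag}(\mathbf a_{th+1})$. It is within $C\,\mathcal W_2(\mu_t,\mu)$ of the corresponding image of $\mu$. By Theorem 3 and Assumption 3, the pooled law therefore converges in $\mathcal W_2$ to that of $(\alpha_k\zeta_k)_k$, with $\boldsymbol\alpha$ independent of $(\Theta,\boldsymbol\xi)$.

Given $(\boldsymbol\alpha,\Theta)$, the coordinates of this limit are independent circular Gaussian variables. Their variances $\alpha_k^2v_k(\Theta)$ have mean one. If two of these variances were almost surely equal, averaging over $\Theta$ would give $\alpha_k=\alpha_l$, and averaging over $\boldsymbol\alpha$ would give $v_k(\Theta)=v_l(\Theta)$. Assumption 4 excludes this.

These are the only properties of the limit law used in Lemma 2 and in parts (b) and (d) of Theorem 4. Those proofs thus apply with $\alpha_k^2v_k(\Theta)$ in place of $v_k(\Theta)$. ∎
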